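\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\usepackage[margin=1in]{geometry}
\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\kl}[2]{D_{\text{\slshape KL}}(#1\Vert #2)}
\newcommand{\K}{\mathcal{K}}
\newcommand{\N}{\mathcal{N}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem*{defin}{Definition}

\title{\textbf{Nearest Neighbor Quantization for Detection:\\ Critical Rates and Exact Divergence Loss}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A quantizer that feeds a detector should preserve the Kullback-Leibler divergence between the hypotheses.
The cells of a nearest neighbor quantizer are convex, and this paper studies how much divergence that restriction costs at a given rate.
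For an arbitrary random signal in Gaussian noise, we show that there is a critical rate, equal to the mutual information between the signal and the observation.
Within a logarithmic term of this rate, an entropy-coded nearest neighbor quantizer loses only a logarithmic amount of divergence, in every dimension.
At any smaller rate per coordinate, every quantizer with convex cells loses an amount proportional to the dimension.
For Gaussian hypotheses with general means and covariances, we determine the asymptotic loss at every rate by reverse water-filling.
For memoryless hypotheses with a log-concave reference distribution, we prove a single-letter lower bound and find the exact loss at rate zero.
Finally, we show that axis-parallel partitions, such as recursive dyadic partitions, generally have no finite critical rate.
\end{abstract}

\section{Introduction}\label{sect:intro}
When independent observation vectors are quantized before they are tested, the best Neyman-Pearson error exponent is the Kullback-Leibler (KL) divergence between the two distributions of the quantizer output~\cite{cover}.
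If the cells may have any shape, an optimal quantizer thresholds the likelihood ratio~\cite{tsitsiklis}, and much is known about the divergence it retains~\cite{bhatt,pensia}.
For $d$ independent and identically distributed coordinates, a single bit retains all but $o(d)$ of it.
The usual vector quantizer, however, maps an observation to the nearest of $L$ codewords, so its cells are convex.

Lexa~\cite{lexa} motivates empirical divergence maximization partly by the poor fit between nearest neighbor partitions and likelihood ratio partitions, and he represents his rules by recursive dyadic partitions instead.
He illustrates the poor fit with an example but does not quantify it.
We ask how much divergence the \emph{best} nearest neighbor quantizer of a given rate must lose.

The closest earlier answers come from the high-rate analyses of Poor~\cite{poor}, Gupta and Hero~\cite{gupta}, and Villard and Bianchi~\cite{villard}.
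They fix $d$, let $L\to\infty$ under a small-cell assumption, and obtain a loss of order $L^{-2/d}$, that is, $e^{-2R}$ at $R$ nats per coordinate.
In approximation theory, Davydov~\cite{davydov} showed that thin convex cells reduce the squared error of piecewise constant approximation to order $L^{-4/(d+1)}$, again for fixed $d$.
In high dimension, De, Nadimpalli and Servedio~\cite{de} studied how many halfspaces are needed to approximate one convex set under Gaussian measure.
We know of no earlier result that determines the divergence loss at a fixed rate per coordinate, which is the regime of rate-distortion theory.
The behavior in this regime is different: the loss per coordinate can vanish at a finite rate.

To state the problem, let $P$ and $Q$ have densities on $\real^d$, with $\kl{P}{Q}<\infty$.
Logarithms are natural.
A quantizer $\gamma$ partitions $\real^d$ into Borel cells $C_1,\dots,C_L$.
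With $p_j=P(C_j)$ and $q_j=Q(C_j)$, its divergence, loss and entropy are
\begin{equation*}
D(\gamma)=\sum_j p_j\log\frac{p_j}{q_j},\qquad
\Delta(\gamma)=\kl{P}{Q}-D(\gamma),\qquad
H(\gamma)=\sum_j p_j\log\frac1{p_j}\leq\log L .
\end{equation*}
We call $\gamma$ \emph{convex} if each cell is convex up to a Lebesgue null set.
A \emph{biased nearest neighbor quantizer} has the form $\gamma(x)=\arg\min_j\{|x-c_j|^2+b_j\}$, as in entropy-coded quantization~\cite{chou}.
It is a \emph{nearest neighbor quantizer} if all $b_j=0$.
Both kinds are convex.
Our lower bounds on the loss hold for all convex quantizers and depend only on $H(\gamma)$, so they cover both fixed-rate and variable-rate coding.

We determine (i) the critical rate for every random signal in Gaussian noise, (ii) the loss at every rate for Gaussian hypotheses, and (iii) the loss at rate zero for every memoryless pair in which $Q$ is log-concave.
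For the pairs in (iii) we also prove a single-letter bound at every rate.
That bound is exact if the convex sets are allowed to overlap, but we do not show that partitions always attain it.

\section{Convex Cells and Log-Concave Tilts}\label{sect:tilts}

\subsection{Expressing the loss using tilts}
If $X\sim P$ and $U$ is jointly distributed with $X$, we write $P_U$ for the conditional distribution of $X$ given $U$.
The chain rule gives
\begin{equation*}
\Delta(\gamma)=\sum_j p_j\,\kl{P(\cdot\mid C_j)}{Q(\cdot\mid C_j)} .
\end{equation*}
If $C_j$ is convex, the density of $Q(\cdot\mid C_j)$ with respect to $Q$ is a log-concave function.
This suggests a relaxation.

\begin{defin}
A \emph{tilt} of $Q$ is a log-concave Borel function $g:\real^d\to[0,\infty)$ with $\int g\,dQ=1$.
For a distribution $P'$, let $\K_Q(P')=\inf_g\kl{P'}{gQ}$, where the infimum is over all tilts of $Q$.
\end{defin}

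With Lebesgue measure in place of $Q$, this is the log-concave projection problem of~\cite{dumbgen}.
Every convex quantizer satisfies
\begin{equation}\label{equ:relax}
\Delta(\gamma)\geq\E\,\K_Q(P_U),\qquad\text{where } U=\gamma(X)\text{ and } I(U;X)=H(\gamma).
\end{equation}
We use two other standard facts.
If $I(U;X)<\infty$ and each $g_u$ is a tilt, then
\begin{equation}\label{equ:identity}
\E\,\kl{P_U}{g_UQ}=\kl{P}{Q}+I(U;X)-\E\log g_U(X).
\end{equation}
If $\phi>0$ is constant on each cell of $\gamma$, then
\begin{equation}\label{equ:dv}
D(\gamma)\geq\int\log\phi\,dP-\log\int\phi\,dQ .
\end{equation}
The right side is the criterion of~\cite{lexa}, optimized over the scale of $\phi$.

\subsection{The rate-loss function}
Let $\mu$ and $\nu$ be distributions on $\real$ with $\kl{\mu}{\nu}<\infty$, and let $X\sim\mu$. Define
\begin{equation}\label{equ:Lambda}
\Lambda(R)=\inf\bigl\{\E\,\K_\nu(\mu_U):\ U\text{ finite-valued},\ I(U;X)\leq R\bigr\},\qquad R\geq0 .
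\end{equation}
This function is nonincreasing and takes values in $[0,\kl{\mu}{\nu}]$.
It is convex, because one may choose between two auxiliary variables by an independent coin and include the coin in $U$.

Our quantizers imitate auxiliary variables of a particular form.
The \emph{information density} $\iota(u,x)$ of a pair $(U,X)$ is the logarithm of the density of its joint distribution with respect to the product of its marginals.
We call the pair \emph{linear} if $U$ and $X$ take values in the same space $\real^d$ and
\begin{equation}\label{equ:linear}
\iota(u,x)=\langle u,x\rangle-\psi(x)-b(u)
\end{equation}
for some real functions $\psi$ and $b$.
The constant $U=0$ gives a linear pair, and a product of independent linear pairs is linear.

\section{Constructing the quantizer}\label{sect:construct}

\subsection{Two-stage rules}
Expanding the square shows that the biased nearest neighbor quantizers are exactly the rules $\arg\max_j a_j(x)$ with affine functions $a_j$.
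Their partitions are known as power diagrams~\cite{aurenhammer}.
A \emph{two-stage rule} first finds $j=\arg\max_j a_j(x)$, then finds $n=\arg\max_n a_{jn}(x)$, and outputs $(j,n)$.
Here all the functions are affine, there are finitely many of them, and ties go to the smallest index.

\begin{lemma}\label{lem:twostage}
Let $\gamma$ be a two-stage rule with $L$ outputs, and let $\eta>0$.
There is a biased nearest neighbor quantizer $\gamma'$ with at most $L$ codewords such that $H(\gamma')\leq H(\gamma)+\eta$ and $D(\gamma')\geq D(\gamma)-\eta$.
If all the functions defining $\gamma$ are constant along a common direction, then $\gamma'$ can be taken to be a nearest neighbor quantizer.
\end{lemma}

\begin{proof}
Delete repetitions within each list of functions, so that ties occur only on a null set.
For almost every $x$, the rule $\arg\max_{j,n}\{a_j(x)+\epsilon a_{jn}(x)\}$ agrees with $\gamma(x)$ once $\epsilon>0$ is small.
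Hence its cell probabilities converge to those of $\gamma$ as $\epsilon\to0$.
On a finite alphabet, entropy is continuous and divergence is lower semicontinuous.
This proves the first claim.

For the second, write the distinct functions of the resulting rule as $\langle w_l,x\rangle+b_l$, where every $w_l$ is orthogonal to a unit vector $e$.
Put $s_l=-b_l-|w_l|^2/2$ and $c_l=w_l+(t+s_l/t)e$.
Up to terms that do not depend on $l$,
\begin{equation*}
-\tfrac12|x-c_l|^2=\langle w_l,x\rangle+b_l+s_l\langle e,x\rangle/t-s_l^2/(2t^2).
\end{equation*}
Let $t\to\infty$ and argue as before.
\end{proof}

\subsection{A random codebook}\label{subsect:codebook}
Suppose that $Q=\N(0,I_d)$ and that $P$ is the distribution of $X=S+Z$, where the signal $S$ is independent of the noise $Z\sim Q$.
The likelihood ratio is
\begin{equation*}
r(x)=\E\,g_S(x),\qquad g_s(x)=\exp\bigl(\langle s,x\rangle-|s|^2/2\bigr).
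\end{equation*}
Algorithm~\ref{algor:codebook} replaces $\log r$ by a maximum of random affine functions.
The first stage reports which function is largest.
On the resulting cell the maximum is affine, so the second stage can quantize it with parallel hyperplanes.
The first stage is the Poisson functional representation of Li and El~Gamal~\cite{li}.
The fact that the maximum equals $\log r$ plus Gumbel noise is familiar from the sampling literature~\cite{maddison}.

\begin{algorithm}
\caption{Two-stage quantizer for a signal in Gaussian noise}
\label{algor:codebook}
\begin{algorithmic}[1]
\REQUIRE the distribution of $S$, a large integer $M$
\STATE Draw independent copies $S_1,S_2,\dots$ of $S$
\STATE Independently, draw the arrival times $T_1<T_2<\cdots$ of a unit-rate Poisson process
\STATE Set $a_j(x)=\log g_{S_j}(x)-\log T_j$
\STATE Set $J_M(x)=\arg\max_{j\leq M}a_j(x)$
\STATE Set $N_M(x)=\lfloor a_{J_M(x)}(x)\rfloor$, clipped to $\{0,\dots,M\}$
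\ENSURE the rule $\gamma_M=(J_M,N_M)$
\end{algorithmic}
\end{algorithm}

Almost surely, $\gamma_M$ agrees almost everywhere with the two-stage rule whose second-stage functions are $a_{jn}=na_j-n(n+1)/2$, $0\leq n\leq M$.

\section{Divergence Loss at a Given Rate}\label{sect:results}
The Gaussian results involve the nondecreasing function
\begin{equation*}
\rho(v)=\begin{cases}\tfrac12(v-1-\log v),& v\geq1,\\ 0,&0<v<1.\end{cases}
\end{equation*}

\subsection{Signals in Gaussian Noise}
Our first result assumes nothing about the signal beyond finite energy.

\begin{theorem}[Critical rate]\label{thm:signal}
Let $P$ and $Q$ be as in Section~\ref{subsect:codebook}, with $\E|S|^2<\infty$, and let $I=I(S;X)$.
\begin{enumerate}
\item[(a)] Every convex quantizer with $H(\gamma)\leq I$ satisfies
\begin{equation*}
\Delta(\gamma)\geq d\,\rho\bigl(e^{2(I-H(\gamma))/d}\bigr)\geq\frac{(I-H(\gamma))^2}{d}.
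\end{equation*}
\item[(b)] There is a biased nearest neighbor quantizer with
\begin{equation*}
H(\gamma)\leq I+C\log(2+\E|S|^2),\qquad \Delta(\gamma)\leq C\log(2+\E|S|^2),
\end{equation*}
where $C$ is an absolute constant.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:signal}.
Suppose that $\E|S|^2=O(d)$.
Then a loss of $o(d)$ requires $H(\gamma)\geq I-o(d)$, while $I+O(\log d)$ nats bring the total loss down to $O(\log d)$.
Thus a convex quantizer that is used only to detect the signal must spend as many nats as the observation carries about the signal's value.

\subsection{Gaussian Hypotheses}
Let $P$ and $Q$ be Gaussian, with arbitrary means and nonsingular covariances $\Sigma_P$ and $\Sigma_Q$.
Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $\Sigma_Q^{-1}\Sigma_P$.
For a water level $\beta\geq1$, put
\begin{equation*}
v_i=\min(\lambda_i,\beta),\qquad R_\beta=\frac12\sum_{i=1}^d\log\frac{\lambda_i}{v_i},\qquad \Delta_\beta=\sum_{i=1}^d\rho(v_i).
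\end{equation*}

\begin{theorem}[Reverse water-filling]\label{thm:gauss}
\leavevmode
\begin{enumerate}
\item[(a)] For every $\beta\geq1$, every convex quantizer satisfies
\begin{equation*}
\Delta(\gamma)\geq\Delta_\beta+(\beta-1)\bigl(R_\beta-H(\gamma)\bigr).
\end{equation*}
In particular, $H(\gamma)\leq R_\beta$ implies $\Delta(\gamma)\geq\Delta_\beta$.
\item[(b)] Let $P$, $Q$ and $\beta$ vary with $d$ so that $\kl{P}{Q}=O(d)$ and the $\lambda_i$ stay in a compact subset of $(0,\infty)$.
Then there are nearest neighbor quantizers with
\begin{equation*}
\log L\leq R_\beta+o(d),\qquad\Delta(\gamma)\leq\Delta_\beta+o(d).
\end{equation*}
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:gauss}.
The rate is allocated as it is for squared error~\cite{cover}, in coordinates that whiten $Q$, but nothing is gained by lowering the water level below one.
Differences in the means require no rate, and neither do directions in which $P$ is narrower than $Q$.

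For example, consider two zero-mean stationary Gaussian processes whose spectral densities are positive and continuous and have ratio $\lambda(\omega)$.
The limit theorems for Toeplitz matrices~\cite{gray} turn Theorem~\ref{thm:gauss} into the following optimal trade-off per coordinate:
\begin{equation*}
\text{rate}=\frac1{4\pi}\int_{-\pi}^{\pi}\log^+\frac{\lambda(\omega)}{\beta}\,d\omega,\qquad
\text{loss}=\frac1{2\pi}\int_{-\pi}^{\pi}\rho\bigl(\min(\lambda(\omega),\beta)\bigr)\,d\omega .
\end{equation*}
If $\lambda$ is constant, the loss at rate $R$ is $\rho(\lambda e^{-2R})$.

\subsection{Memoryless Hypotheses}
In this subsection $P=\mu^{\otimes d}$ and $Q=\nu^{\otimes d}$, where $\nu$ has a log-concave density on $\real$ and $\kl{\mu}{\nu}<\infty$.
We write $r=d\mu/d\nu$.

\begin{theorem}[Single-letter bounds]\label{thm:iid}
\leavevmode
\begin{enumerate}
\item[(a)] In every dimension, every convex quantizer satisfies $\Delta(\gamma)\geq d\,\Lambda(H(\gamma)/d)$.
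\item[(b)] For every linear pair $(U,X)$ with $X\sim\mu$ and $I(U;X)<\infty$, there are nearest neighbor quantizers with
$\log L\leq d\,I(U;X)+o(d)$ and $\Delta(\gamma)\leq d\,\E\,\K_\nu(\mu_U)+o(d)$.
\item[(c)] Convex quantizers with $H(\gamma)=o(d)$ satisfy $\Delta(\gamma)\geq d\,\K_\nu(\mu)-o(d)$, and nearest neighbor quantizers with $\log L=o(d)$ attain this bound.
Moreover, $\K_\nu(\mu)=0$ if and only if $r$ has a log-concave version.
\item[(d)] If $r(x)e^{-\kappa x^2/2}$ is log-concave for some $\kappa>0$, and $\mu$ has variance $\sigma^2<\infty$, then there are nearest neighbor quantizers with
$\log L\leq\frac d2\log(1+\kappa\sigma^2)+o(d)$ and $\Delta(\gamma)=o(d)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:iid}.
Part (d) shows that a finite critical rate is not special to Gaussian noise.

Part (b) also shows that Theorem~\ref{thm:signal}(a) is sharp for many non-Gaussian signals.
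Let $\nu=\N(0,1)$ and $X=V+W$, where $V$ has finite variance and is independent of $W\sim\N(0,v)$, $v\geq1$.
The pair $(U,X)$ with $U=V/v$ is linear, and
\begin{equation*}
\K_\nu(\mu_U)\leq\kl{\N(V,v)}{\N(V,1)}=\rho(v).
\end{equation*}
The rate $I(V;X)$ lies $\frac12\log v$ below the critical rate, so this loss matches the lower bound.
The case $v=1$ shows that, for memoryless signals, the critical rate is attained without biases or entropy coding.

The function $\Lambda$ has an exact operational meaning for every pair $(\mu,\nu)$ above.
Consider a bank of convex tests, which decides for $P$ when the observation lies in any one of $L$ possibly overlapping convex sets.

\begin{theorem}[Banks of convex tests]\label{thm:bank}
Let $R>0$. Over all sequences of families of convex sets $C_1,\dots,C_L\subset\real^d$ with $L\leq e^{dR}$ and $P(\bigcup_jC_j)\to1$,
\begin{equation*}
\sup\ \liminf_{d\to\infty}\ -\frac1d\log\sum_jQ(C_j)=\kl{\mu}{\nu}-\Lambda(R).
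\end{equation*}
\end{theorem}

The proof is in Appendix~\ref{app:bank}.

\section{Application: Gaussian versus Laplace observations}\label{sect:app}
We take the example of~\cite{lexa} to high dimension.
Let $\mu=\N(0,1)$, and let $\nu$ be the Laplace distribution with the same mean and variance. Then
\begin{equation*}
\log r(x)=-\tfrac12x^2+\sqrt2\,|x|-\tfrac12\log\pi,\qquad \kl{\mu}{\nu}\approx0.0560 .
\end{equation*}

The loss at rate zero can be computed.
By the intermediate value theorem, some $t\in(\sqrt2,2\sqrt2)$ satisfies $\mu([-t,t])=r(t)\,\nu([-t,t])$.
Then $g(x)=r(\max(|x|,t))$ is a tilt of $\nu$.
The signed measure $\mu-g\nu$ is symmetric, has total mass zero, and vanishes outside $[-t,t]$.
It is negative where $|x|<2\sqrt2-t$ and positive on the rest of $(-t,t)$.
The even part of a concave function is nonincreasing in $|x|$, so every tilt $g'$ satisfies
\begin{equation*}
\int\log g'\,d\mu\leq\int g\log g'\,d\nu\leq\int g\log g\,d\nu=\int\log g\,d\mu .
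\end{equation*}
The second step is Gibbs' inequality, and the last holds because $g$ is constant on $[-t,t]$.
Hence $g$ attains $\K_\nu(\mu)$.
Numerically, $t\approx2.32$ and $\int\log g\,d\mu\approx0.0093$.
By Theorem~\ref{thm:iid}(c), the best nearest neighbor quantizers with subexponentially many codewords keep about one sixth of the divergence.
This confirms and quantifies the shortcoming observed in~\cite{lexa}.

One bit per coordinate removes the shortcoming.
The function $r$ is log-concave on each half-line.
By Lemma~\ref{lem:poly} below, there are therefore tilts $g_+$ and $g_-$, with finite piecewise linear logarithms, for which $\E\log g_{\operatorname{sign}X}(X)$ is arbitrarily close to $\kl{\mu}{\nu}+\log2$.
Let $U=\pm a$ with conditional probabilities proportional to $e^{\pm aX}$.
This pair is linear and $I(U;X)\leq\log2$.
By dominated convergence, $\E\log g_{\operatorname{sign}U}(X)\to\E\log g_{\operatorname{sign}X}(X)$ as $a\to\infty$.
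By~\eqref{equ:identity} and Theorem~\ref{thm:iid}(b), $2^{d+o(d)}$ codewords suffice for a loss of $o(d)$.

Axis-parallel cells cannot achieve this at any finite rate.

\begin{proposition}\label{prop:box}
Let $P=\mu^{\otimes d}$ and $Q=\nu^{\otimes d}$, and suppose that $r$ is not $\nu$-almost everywhere constant on any interval of positive $\mu$-measure.
For each $R>0$ there is $c(R)>0$, independent of $d$, such that every quantizer whose cells are products of intervals and whose entropy is at most $dR$ has $\Delta(\gamma)\geq c(R)\,d$.
\end{proposition}

The proof is in Appendix~\ref{app:box}.
The leaves of a recursive dyadic partition are products of intervals, and giving several leaves the same label cannot increase the divergence.
In this example, such a partition therefore needs superexponentially many leaves to reach a loss of $o(d)$.
Measured by the number of cells that must be described, the nearest neighbor representation is the more economical one in high dimension.

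\section{Conclusion}\label{sect:conclusion}
In the problems studied here, convex cells can cause a loss proportional to the dimension at low rates, yet often lose nothing per coordinate above a finite rate.
That rate is $I(S;X)$ for a signal in Gaussian noise, and for Gaussian hypotheses the whole trade-off is given by reverse water-filling.
For a general memoryless pair at a positive rate, parts (a) and (b) of Theorem~\ref{thm:iid} are not shown to meet, and the exact loss remains open.
Our codebooks are random and use knowledge of the distributions.
We have not addressed fast encoding or design from training data.

\appendix
\section{Appendices}

\subsection{Proof of Theorem~\ref{thm:signal}}\label{app:signal}
The lower bound rests on one observation: contracting a distribution toward its mean cannot decrease the expectation of a concave function.
We write $h$ for differential entropy.

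\begin{lemma}\label{lem:contract}
Let $Q=\N(0,I_d)$, let $X\sim P$ with $\kl{P}{Q}<\infty$, and let $U$ be finite-valued. Then
\begin{equation*}
\E\,\K_Q(P_U)\geq d\,\rho\Bigl(\exp\Bigl\{\tfrac2d\bigl(h(P)-h(Q)-I(U;X)\bigr)\Bigr\}\Bigr).
\end{equation*}
\end{lemma}

\begin{proof}
Let $Y\sim P'$ with $\kl{P'}{Q}<\infty$, so that $Y$ has a finite second moment and finite entropy.
Put $m=\E Y$ and $v=\E|Y-m|^2/d$.
For $0<t\leq1$, let $P'_t$ be the distribution of $Y_t=m+t(Y-m)$.
For any tilt $g$, concavity and Jensen's inequality give
\begin{equation*}
\E\log g(Y_t)\geq t\,\E\log g(Y)+(1-t)\log g(m)\geq\E\log g(Y).
\end{equation*}
Also, $\E|Y_t|^2=\E|Y|^2-(1-t^2)dv$ and $h(P'_t)=h(P')+d\log t$.
Since $\kl{P'_t}{gQ}\geq0$,
\begin{equation*}
\E\log g(Y_t)\leq\kl{P'_t}{Q}=\kl{P'}{Q}-d\bigl[\tfrac12(1-t^2)v+\log t\bigr].
\end{equation*}
Taking $t^2=\min(1,1/v)$ yields $\K_Q(P')\geq d\,\rho(v)$.

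The Gaussian distribution maximizes entropy for a given variance, so $v\geq\exp\{\frac2d(h(P')-h(Q))\}$.
Apply these bounds to $P'=P_U$.
The function $y\mapsto\rho(e^y)$ is nondecreasing and convex, and $\E\,h(P_U)=h(P)-I(U;X)$.
Jensen's inequality completes the proof.
\end{proof}

\noindent\textbf{Part (a).}
Combine~\eqref{equ:relax} with Lemma~\ref{lem:contract} and the identity $h(P)-h(Q)=I(S;X)$.
The second inequality holds because $\rho(e^y)\geq y^2/4$ for $y\geq0$.

\medskip\noindent\textbf{Part (b).}
Write $D=\kl{P}{Q}$, $A=2+\E|S|^2$ and $\epsilon=1/A$.
The information density of $(S,X)$ is $\iota(s,x)=\log(g_s(x)/r(x))$. Therefore
\begin{equation}\label{equ:energy}
I+D=\E\log g_S(X)=\tfrac12\E|S|^2 .
\end{equation}
We first analyze Algorithm~\ref{algor:codebook} without truncation.
Let $F(x)=\sup_ja_j(x)$, let $J(x)$ be the maximizing index, and let $N(x)=\max(0,\lfloor F(x)\rfloor)$.

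Fix $x$, and let $\pi_S$ be the distribution of $S$.
By the mapping theorem for Poisson processes, the points $(S_j,T_j/g_{S_j}(x))$ form a Poisson process with intensity $g_s(x)\,\pi_S(ds)\,dt$.
Its rate in $t$ is $r(x)\in(0,\infty)$, and $J(x)$ is the index of its first point.
Hence $J(x)$ is almost surely well defined, $S_{J(x)}$ has the distribution of $S$ given $X=x$, and
\begin{equation*}
\xi(x)=r(x)e^{-F(x)}
\end{equation*}
is a standard exponential variable.
By Fubini's theorem, for almost every codebook $J(x)$ is well defined for almost every $x$.

\smallskip\noindent\emph{Divergence.}
Let $\phi=e^{(1-\epsilon)N}$.
For $n\geq1$ we have $\Pr(N(x)\geq n)=\Pr(\xi(x)\leq r(x)e^{-n})\leq r(x)e^{-n}$.
Averaging over the codebook gives
\begin{equation*}
\E\int\phi\,dQ\leq\sum_{n\geq0}e^{-\epsilon n}\leq1+A\leq2A,\qquad \E\int\xi\,dP=1 .
\end{equation*}
By Markov's inequality, the event
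\begin{equation*}
\Omega=\Bigl\{\int\phi\,dQ\leq8A^2,\ \int\xi\,dP\leq4A\Bigr\}
\end{equation*}
has probability at least $1-1/(2A)$.
Since $N\geq\log r-\log\xi-1$, Jensen's inequality gives $\int N\,dP\geq D-\log(4A)-1$ on $\Omega$.
By~\eqref{equ:energy}, $\epsilon D\leq1/2$. So on $\Omega$,
\begin{equation}\label{equ:divbound}
\int\log\phi\,dP-\log\int\phi\,dQ\geq D-\tfrac32-\log(32A^3).
\end{equation}

\smallskip\noindent\emph{Entropy.}
Let $w_{jn}=\max(1,T_j)^{-1-\epsilon}e^{-\epsilon n}$ and $W=\sum_{j\geq1,n\geq0}w_{jn}$.
Then $\E W\leq(1+A)^2\leq4A^2$. Define
\begin{equation*}
B=\int\log\frac{W}{w_{J(x)N(x)}}\,P(dx)=(1+\epsilon)\int\log^+T_J\,dP+\epsilon\int N\,dP+\log W\ \geq 0 .
\end{equation*}
We have $\log T_J=\iota(S_J,x)+\log\xi$ and $N\leq\log^+r+\log^+(1/\xi)$.
Because $y\log(1/y)\leq1$, we also have $\E\,\iota(S,X)^+\leq I+1$ and $\E\log^+r(X)\leq D+1$.
Both $\E\log^+\xi$ and $\E\log^+(1/\xi)$ are at most one.
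Using~\eqref{equ:energy},
\begin{equation*}
\E B\leq(1+\epsilon)(I+2)+\epsilon(D+2)+\log(4A^2)\leq I+4+\log(4A^2).
\end{equation*}
Since $B\geq0$, some codebook in $\Omega$ has
\begin{equation*}
B\leq\E B/\Pr(\Omega)\leq(1+1/A)\,\E B\leq I+C'\log A,
\end{equation*}
where $C'$ is an absolute constant. Fix such a codebook.

\smallskip\noindent\emph{Truncation.}
Almost everywhere, $J_M\leq J$ and $N_M\uparrow N$.
The weights $w_{jn}$ are nonincreasing in both indices, so Gibbs' inequality gives $H(\gamma_M)\leq B$.
Apply~\eqref{equ:dv} to $e^{(1-\epsilon)N_M}$ and use monotone convergence.
This shows that $\liminf_MD(\gamma_M)$ is at least the right side of~\eqref{equ:divbound}.
Choose $M$ large and apply Lemma~\ref{lem:twostage}.
$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:gauss}}\label{app:gauss}
We need three lemmas, which are also used in the later appendices.
In all of them, $P=\bigotimes_i\mu_i$ and $Q=\bigotimes_i\nu_i$, each $\nu_i$ has a log-concave density on $\real$, and $D_i=\kl{\mu_i}{\nu_i}<\infty$.

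The first lemma reduces the lower bound to one coordinate.
It uses Pr\'ekopa's theorem~\cite{prekopa}: if $f(x,y)$ is log-concave, then so is $x\mapsto\int f(x,y)\,dy$, provided the integrals are finite.

\begin{lemma}\label{lem:product}
Let $\beta\geq1$. Suppose that for each $i$, with $X\sim\mu_i$, every finite-valued $U$ satisfies
\begin{equation*}
\E\,\K_{\nu_i}((\mu_i)_U)+(\beta-1)I(U;X)\geq\theta_i .
\end{equation*}
Then all bounded log-concave Borel functions $f_1,\dots,f_L$ on $\real^d$ satisfy
\begin{equation}\label{equ:functional}
\beta\int\log\sum_jf_j^{1/\beta}\,dP\leq\sum_{i=1}^d(D_i-\theta_i)+\beta\log\sum_j\Bigl(\int f_j\,dQ\Bigr)^{1/\beta}.
\end{equation}
Consequently, every convex quantizer satisfies $\Delta(\gamma)+(\beta-1)H(\gamma)\geq\sum_i\theta_i$.
\end{lemma}

\begin{proof}
First let $d=1$.
We may assume that the left side of~\eqref{equ:functional} is finite.
Discard every $f_j$ with $\int f_j\,dQ=0$, since it vanishes $P$-almost everywhere.
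Let $g_j=f_j/\int f_j\,dQ$, let $(w_j)$ be the probability vector proportional to $(\int f_j\,dQ)^{1/\beta}$, and let $z=\sum_jw_jg_j^{1/\beta}$.
We must show that $\beta\,\E\log z(X)\leq D_1-\theta_1$.

Draw $U$ with conditional probabilities $w(j\mid x)=w_jg_j(x)^{1/\beta}/z(x)$. Then
\begin{equation*}
\beta\,\E\log z(X)=\E\log g_U(X)-\beta\,\E\log\frac{w(U\mid X)}{w_U}\leq\E\log g_U(X)-\beta I(U;X).
\end{equation*}
By~\eqref{equ:identity}, the right side is at most $D_1-\E\,\K_Q(P_U)-(\beta-1)I(U;X)$, which is at most $D_1-\theta_1$.

For general $d$, define
\begin{equation*}
f_{j,i}(x_1,\dots,x_i)=\int f_j(x)\,\nu_{i+1}(dx_{i+1})\cdots\nu_d(dx_d),\qquad
\Psi_i=\beta\int\log\sum_jf_{j,i}^{1/\beta}\,dP .
\end{equation*}
Each $f_{j,i}$ is bounded, and it is log-concave by Pr\'ekopa's theorem.
Fix $x_1,\dots,x_{i-1}$, apply the one-dimensional case in $x_i$, and integrate.
All integrands are bounded above, and we obtain $\Psi_i\leq D_i-\theta_i+\Psi_{i-1}$.
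Iterating gives~\eqref{equ:functional}.

Finally, take $f_j=p_j^\beta q_j^{-1}\ind_{C_j}$ for the cells with $p_j>0$, after changing each cell on a null set to make it closed and convex.
The left side of~\eqref{equ:functional} is then $D(\gamma)-(\beta-1)H(\gamma)$, and the last term is zero.
\end{proof}

Say that a tilt has \emph{$k$ pieces} if its logarithm is the minimum of $k$ affine functions.

\begin{lemma}\label{lem:poly}
Let $\nu$ have a log-concave density on $\real$.
There are tilts $g^{(1)}=1,g^{(2)},\dots$ of $\nu$, each with finitely many pieces, such that whenever $\kl{\mu'}{\nu}<\infty$,
\begin{equation*}
\sup_l\int\log g^{(l)}\,d\mu'=\kl{\mu'}{\nu}-\K_\nu(\mu').
\end{equation*}
\end{lemma}

\begin{proof}
Take all $\nu$-integrable functions $\exp(\min(a_1,\dots,a_k))$ in which the affine functions have rational coefficients, and normalize them.
An integrable log-concave function has exponential tails.
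In particular $\nu$ does, so $\mu'$ has a finite mean.

Let $g$ be any tilt.
There are minima $\varphi_k$ of $k$ affine functions that decrease to $\log g$, except possibly at the endpoints of the support of $g$.
Let $q$ be the density of $\nu$.
Choose $x_0$ with $(gq)(x_0)>0$, and choose nonexceptional points $x_-<x_0<x_+$ at which $gq<(gq)(x_0)/2$.
For large $k$, the log-concave function $e^{\varphi_k}q$ is smaller at $x_\pm$ than at $x_0$, so it is integrable.
Dominated convergence then gives $\int e^{\varphi_k}d\nu\to1$, while $\int\varphi_k\,d\mu'\geq\int\log g\,d\mu'$.

Replacing the coefficients by nearby rationals changes $\varphi_k(x)$ by at most $\eta(1+|x|)$, with $\eta$ as small as we like.
Both integrals then change arbitrarily little, because $e^{\varphi_k}q$ has exponential tails and $\mu'$ has a finite mean.
\end{proof}

The next lemma uses the likelihood encoder and its analysis by Jensen's inequality~\cite{yassaee,song}.
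Two further observations make the cells convex and few.
For a linear pair, this encoder can be realized as a random power diagram.
Moreover, testing the tilts separately on a few blocks of coordinates requires only a small exponential number of hyperplanes.

\begin{lemma}\label{lem:coding}
For each $d$, let $(U_i,X_i)$, $i\leq d$, be independent pairs with $X_i\sim\mu_i$ and information densities $\iota_i$.
Let $g_{i,u}$ be tilts of $\nu_i$, measurable in $u$, with at most $k$ pieces, where $k$ does not depend on $d$.
Put
\begin{equation*}
G_i=\log g_{i,U_i}(X_i),\qquad G=\sum_i\E G_i,\qquad I=\sum_iI(U_i;X_i)<\infty .
\end{equation*}
Suppose that $G=O(d)$, that $d^{-1}(\sum_i\iota_i(U_i,X_i)-I)\to0$ in probability, and that $d^{-1}\sum_{i\in B}(G_i-\E G_i)\to0$ in probability for every sequence of index sets $B$.
\begin{enumerate}
\item[(i)] There are convex sets $C_1,\dots,C_M$ with $\log M\leq I+o(d)$, $P(\bigcup_jC_j)\to1$ and $\sum_jQ(C_j)\leq e^{I-G+o(d)}$.
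\item[(ii)] Suppose also that all the pairs are linear, and that $U_i=0$ and $g_{i,u}=1$ for some $i$.
Then there are nearest neighbor quantizers with $\log L\leq I+o(d)$ and $D(\gamma)\geq G-I-o(d)$.
This remains true after any invertible affine change of coordinates.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $\epsilon>0$, and split the coordinates into $K=\lceil1/\epsilon\rceil$ blocks of size at most $\lceil\epsilon d\rceil$.
For $u=(u_1,\dots,u_d)$, let
\begin{equation*}
\Pi_u=\Bigl\{x:\ \sum_{i\in B}\log g_{i,u_i}(x_i)\geq\sum_{i\in B}\E G_i-\frac{\epsilon d}{K}\ \text{ for every block }B\Bigr\}.
\end{equation*}
Each block sum is a minimum of at most $k^{\lceil\epsilon d\rceil}$ affine functions.
So $\Pi_u$ is defined by at most $n_0=Kk^{\lceil\epsilon d\rceil}$ affine inequalities.
Markov's inequality, applied to $\prod_ig_{i,u_i}(x_i)$, gives $Q(\Pi_u)\leq e^{-G+\epsilon d}$.
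By hypothesis, $\Pr(X\in\Pi_U)\to1$, where $U=(U_i)$ and $X=(X_i)$.

Let $M=\lceil e^{I+\epsilon d}\rceil$ and $\iota=\sum_i\iota_i$.
Draw independent copies $U^1,\dots,U^M$ of $U$, and put
\begin{equation*}
C_j=\Pi_{U^j},\qquad \omega_j(x)=\frac{e^{\iota(U^j,x)}}{\sum_le^{\iota(U^l,x)}},
\end{equation*}
with $0/0=0$.
For $P$-almost every $x$, $\E\,e^{\iota(U^l,x)}=1$.
Symmetry, Jensen's inequality in $U^2,\dots,U^M$, and a change of measure give
\begin{align}
\E\int\sum_j\omega_j\ind_{C_j}\,dP
&\geq\E\int\frac{Me^{\iota(U^1,x)}}{e^{\iota(U^1,x)}+M}\,\ind_{C_1}(x)\,P(dx)\nonumber\\
&=\E\,\frac{\ind\{X\in\Pi_U\}}{1+e^{\iota(U,X)}/M}\longrightarrow1 .\label{equ:cover}
\end{align}
The left side is at most $\E\,P(\bigcup_jC_j)$.
For every outcome, $\sum_jQ(C_j)\leq2e^{I-G+2\epsilon d}$.
Letting $\epsilon\to0$ slowly with $d$ proves (i).

For (ii), write $\iota$ in the form~\eqref{equ:linear}.
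Let $\xi_j$ be independent standard exponential variables, and take the first-stage functions
\begin{equation*}
a_j(x)=\langle U^j,x\rangle-b(U^j)-\log\xi_j .
\end{equation*}
Given $U^1,\dots,U^M$, index $j$ wins at $x$ with probability $\omega_j(x)$.
Write $C_j=\{x:a_{jn}(x)\leq0,\ 1\leq n\leq n_0\}$, and use these functions together with $a_{j0}=0$ in the second stage.
The resulting rule has at most $M(n_0+1)$ outputs.

Let $\mathcal A$ be the union of the cells labeled $(j,0)$.
Then $\E\,P(\mathcal A)$ equals the left side of~\eqref{equ:cover}, so we can fix outcomes for which $P(\mathcal A)\to1$.
Also $Q(\mathcal A)\leq\sum_jQ(C_j)$.
By data processing, and because $G=O(d)$,
\begin{equation*}
D(\gamma)\geq P(\mathcal A)\log\frac1{Q(\mathcal A)}-\log2\geq G-I-2\epsilon d-o(d).
\end{equation*}
All the affine functions are constant along one coordinate direction.
After an affine change of coordinates they are still affine, and still constant along a common direction.
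Apply Lemma~\ref{lem:twostage}, and let $\epsilon\to0$ slowly with $d$.
\end{proof}

We now prove the theorem.
Affine maps preserve convexity and divergences, so we may take $\nu_i=\N(0,1)$ and $\mu_i=\N(m_i,\lambda_i)$.
Then $D_i=\frac12(m_i^2+\lambda_i-1-\log\lambda_i)$.

\medskip\noindent\textbf{Part (a).}
Apply Lemma~\ref{lem:contract} in one dimension and write $v=\lambda_ie^{-2I(U;X)}$.
The hypothesis of Lemma~\ref{lem:product} then holds with
\begin{equation*}
\theta_i=\min_{0<v\leq\lambda_i}\Bigl\{\rho(v)+\frac{\beta-1}{2}\log\frac{\lambda_i}{v}\Bigr\}.
\end{equation*}
The derivative of the expression in braces is $(\max(v,1)-\beta)/(2v)$, so the minimum is attained at $v_i$.
Hence $\sum_i\theta_i=\Delta_\beta+(\beta-1)R_\beta$, and Lemma~\ref{lem:product} gives the claim.

\medskip\noindent\textbf{Part (b).}
Fix $\eta>0$.
If $\lambda_i>1$, write $X_i=m_i+V_i+W_i$ with independent $V_i\sim\N(0,\lambda_i-v_i)$ and $W_i\sim\N(0,v_i)$.
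The pair with $U_i=V_i/v_i$ is linear.
Take the one-piece tilt
\begin{equation*}
g_{i,U_i}(x)=\exp\bigl((m_i+V_i)x-(m_i+V_i)^2/2\bigr).
\end{equation*}
Then $I(U_i;X_i)=\frac12\log(\lambda_i/v_i)$ and $\E G_i=\frac12(m_i^2+\lambda_i-v_i)$.
Therefore $\E G_i-I(U_i;X_i)=D_i-\rho(v_i)$.

If $\lambda_i\leq1$, take $U_i=0$.
The density of $\N(0,\lambda_i)$ with respect to $\N(0,1)$ is itself a tilt.
By Lemma~\ref{lem:poly}, some tilt $g$ with finitely many pieces has $\E\log g(X_i-m_i)>D_i-m_i^2/2-\eta$.
Both sides depend only on $\lambda_i$, and do so continuously.
By compactness, one finite set of such tilts serves all $i$ and $d$.
The function $e^{m_ix-m_i^2/2}g(x-m_i)$ is a tilt of $\N(0,1)$ with the same number of pieces, and it gives $\E G_i>D_i-\eta$.

In both cases, $\operatorname{Var}\iota_i(U_i,X_i)\leq2$ and $\operatorname{Var}G_i=O(1+m_i^2)$.
Since $\sum_im_i^2=O(d)$, Chebyshev's inequality verifies the convergence hypotheses of Lemma~\ref{lem:coding}, and $G=O(d)$.
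At an index that minimizes $|m_i|$, replace the choices above by $U_i=0$ and $g_{i,u}=1$.
This changes $G$ and $I$ by $O(1)$.
Lemma~\ref{lem:coding}(ii) now gives $\log L\leq R_\beta+o(d)$ and $\Delta(\gamma)\leq\Delta_\beta+\eta d+o(d)$.
Let $\eta\to0$ slowly with $d$.
$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:iid}}\label{app:iid}
Write $D=\kl{\mu}{\nu}$.

\medskip\noindent\textbf{Part (a).}
If $H(\gamma)=0$, apply the argument below with any $R>0$ and let $R\to0$, using the continuity of $\Lambda$ at zero proved in part (c).
Otherwise let $R=H(\gamma)/d$.
Since $\Lambda$ is convex and nonincreasing, there is $\beta\geq1$ with
\begin{equation}\label{equ:support}
\Lambda(R')+(\beta-1)R'\geq\Lambda(R)+(\beta-1)R=:\theta\qquad\text{for all }R'\geq0 .
\end{equation}
So Lemma~\ref{lem:product} applies with $\theta_i=\theta$.
As $H(\gamma)\leq dR$, it gives $\Delta(\gamma)\geq d\,\Lambda(R)$.

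\medskip\noindent\textbf{Part (b).}
For each $u$, let $g_u$ be the first of the tilts $g^{(1)},\dots,g^{(n)}$ of Lemma~\ref{lem:poly} that maximizes $\int\log g\,d\mu_u$.
This maximum is nonnegative and increases with $n$.
Since $\E\,\kl{\mu_U}{\nu}=D+I(U;X)<\infty$, monotone convergence gives
\begin{equation}\label{equ:select}
\E\log g_U(X)-I(U;X)\ \longrightarrow\ D-\E\,\K_\nu(\mu_U)\qquad(n\to\infty).
\end{equation}
Fix $n$.
Use independent copies of $(U,X)$ and these tilts in $d-1$ coordinates, and the trivial choice in the last.
The law of large numbers verifies the hypotheses of Lemma~\ref{lem:coding}(ii).
Then let $n\to\infty$ slowly with $d$.

\medskip\noindent\textbf{Part (c).}
We use the following compactness statement.

\begin{lemma}\label{lem:lsc}
If $\mu_n\to\mu$ in total variation and $g_n$ are tilts of $\nu$ with $\kl{\mu_n}{g_n\nu}\to c<\infty$, then some tilt $g$ has $\kl{\mu}{g\nu}\leq c$.
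\end{lemma}

\begin{proof}
Passing to a subsequence, we may assume that $r_n=d\mu_n/d\nu\to r$ $\nu$-almost everywhere.
With $\chi(y,z)=y\log(y/z)-y+z\geq0$, we have $\kl{\mu_n}{g_n\nu}=\int\chi(r_n,g_n)\,d\nu$.

Let $E$ be a compact interval with $\mu(E)>0$.
By Egorov's theorem, $E$ has a subset of positive $\nu$-measure on which $|\log r_n|$ is uniformly bounded for large $n$.
The integrals of $\chi(r_n,g_n)$ over this subset are bounded.
So there are points $x_n\in E$ for which $|\log g_n(x_n)|$ is bounded for large $n$.

Let $(a,b)$ be the smallest open interval of full $\mu$-measure, and let $[a',b']\subset(a,b)$.
Since $\mu$ has no atoms, we can apply the previous paragraph to two disjoint compact intervals in $(a,a')$ and to one in $(b',b)$.
Concavity then bounds $\log g_n$ on $[a',b']$, from below by interpolation and from above by extrapolation.
A further subsequence of the $g_n$ therefore converges on $(a,b)$ to a positive log-concave function $f$.

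Set $f=0$ elsewhere.
By Fatou's lemma, $z=\int f\,d\nu\in(0,1]$ and
\begin{equation*}
c\geq\int_{(a,b)}\chi(r,f)\,d\nu=\int\log\frac rf\,d\mu-1+z\geq\int\log\frac{r}{f/z}\,d\mu .
\end{equation*}
Take $g=f/z$.
\end{proof}

Lemma~\ref{lem:lsc} shows that $\K_\nu$ is lower semicontinuous at $\mu$ in total variation.
If $I(U_n;X)\to0$, then Pinsker's inequality shows that $\mu_{U_n}\to\mu$ in total variation, in probability.
Since $\K_\nu\geq0$, it follows that $\liminf_n\E\,\K_\nu(\mu_{U_n})\geq\K_\nu(\mu)$.
Thus $\Lambda(R)\to\Lambda(0)=\K_\nu(\mu)$ as $R\to0$, and the lower bound follows from part (a).
Part (b) with $U=0$ attains it.

Taking $\mu_n=\mu$ in Lemma~\ref{lem:lsc} shows that the infimum defining $\K_\nu(\mu)$ is attained.
So it is zero exactly when $\mu=g\nu$ for some tilt $g$.

\medskip\noindent\textbf{Part (d).}
Let $U=\kappa X+\sqrt\kappa\,Z$, where $Z\sim\N(0,1)$ is independent of $X$.
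This pair is linear with $\psi(x)=\kappa x^2/2$, and $I(U;X)\leq\frac12\log(1+\kappa\sigma^2)$.
The density $d\mu_u/d\nu$ is proportional to $r(x)e^{ux-\kappa x^2/2}$, which is log-concave.
Hence $\K_\nu(\mu_U)=0$, and part (b) applies.
$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:bank}}\label{app:bank}
Again write $D=\kl{\mu}{\nu}$.
The limit~\eqref{equ:select} does not use linearity.
Apply it, and then Lemma~\ref{lem:coding}(i), to a finite-valued $U$ that nearly attains $\Lambda(R')$, where $R'<R$.
The convex function $\Lambda$ is continuous at $R$, so the supremum is at least $D-\Lambda(R)$.

For the converse, we may assume that the sets are closed.
Choose $\beta$ and $\theta$ as in~\eqref{equ:support}, and note that $\theta\leq\Lambda(0)\leq D$.
Put $\alpha=\sum_jQ(C_j)$ and $\delta=L^{1-1/\beta}\alpha^{1/\beta}$.
By H\"older's inequality, $\sum_jQ(C_j)^{1/\beta}\leq\delta$.
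Apply~\eqref{equ:functional} to the functions $\ind_{C_j}$ together with the constant function $\delta^\beta$.
With $p=P(\bigcup_jC_j)$, this gives
\begin{equation*}
\beta(1-p)\log\delta\leq d(D-\theta)+\beta\log(2\delta).
\end{equation*}
Equivalently,
\begin{equation*}
p\,\bigl[\log(1/\alpha)-(\beta-1)\log L\bigr]\leq d(D-\theta)+\beta\log2 .
\end{equation*}
Since $p\to1$ and $\log L\leq dR$, we conclude that $\log(1/\alpha)\leq d(D-\Lambda(R))+o(d)$.
$\blacksquare$

\subsection{Proof of Proposition~\ref{prop:box}}\label{app:box}
Let $X\sim P$, let $E_1\times\cdots\times E_d$ be its cell, and let $T$ be an independent uniform index.
Fix $T$ and all coordinates other than $X_T$.
The cells of $\gamma$ cut the remaining line into intervals.
These form a random scalar quantizer $\gamma'$, which is independent of $X_T$, and the interval containing $X_T$ is $E_T$. Therefore
\begin{equation*}
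\E H(\gamma')=\E\log\frac1{\mu(E_T)}=\frac{H(\gamma)}d,\qquad
\E D(\gamma')=\E\log\frac{\mu(E_T)}{\nu(E_T)}=\frac{D(\gamma)}d .
\end{equation*}
With probability at least $1/2$ we have $H(\gamma')\leq2R$, and then some interval of $\gamma'$ has $\mu$-measure at least $e^{-2R}$.

Divide $\real$ into $\lceil3e^{2R}\rceil$ intervals of equal $\mu$-measure.
Every interval of measure at least $e^{-2R}$ contains one of them.
An interval $E$ contributes $\mu(E)\,\kl{\mu(\cdot\mid E)}{\nu(\cdot\mid E)}$ to the loss.
By the chain rule, this contribution does not decrease when $E$ is enlarged.
By the assumption on $r$, its minimum $c_0$ over the finitely many fixed intervals is positive.
Hence $\Delta(\gamma)/d=\E\,\Delta(\gamma')\geq c_0/2$.
$\blacksquare$

\begin{thebibliography}{99}
\bibitem{cover} T.~M. Cover and J.~A. Thomas, \emph{Elements of Information Theory}, 2nd ed., Wiley, 2006.
\bibitem{tsitsiklis} J.~N. Tsitsiklis, ``Extremal properties of likelihood-ratio quantizers,'' \emph{IEEE Trans. Commun.}, vol.~41, 1993.
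\bibitem{bhatt} A.~Bhatt, B.~Nazer, O.~Ordentlich, and Y.~Polyanskiy, ``Information-distilling quantizers,'' arXiv:1812.03031.
\bibitem{pensia} A.~Pensia, V.~Jog, and P.-L. Loh, ``Communication-constrained hypothesis testing: Optimality, robustness, and reverse data processing inequalities,'' arXiv:2206.02765.
\bibitem{lexa} M.~A. Lexa, ``Quantization via empirical divergence maximization,'' arXiv:1111.1738.
\bibitem{poor} H.~V. Poor, ``Fine quantization in signal detection and estimation,'' \emph{IEEE Trans. Inf. Theory}, vol.~34, 1988.
\bibitem{gupta} R.~Gupta and A.~O. Hero, ``High-rate vector quantization for detection,'' \emph{IEEE Trans. Inf. Theory}, vol.~49, 2003.
\bibitem{villard} J.~Villard and P.~Bianchi, ``High-rate vector quantization for the Neyman-Pearson detection of correlated processes,'' arXiv:1004.5529.
\bibitem{davydov} O.~Davydov, ``Approximation by piecewise constants on convex partitions,'' \emph{J. Approx. Theory}, vol.~164, 2012.
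\bibitem{de} A.~De, S.~Nadimpalli, and R.~A. Servedio, ``Gaussian approximation of convex sets by intersections of halfspaces,'' in \emph{Proc. IEEE FOCS}, 2024.
\bibitem{chou} P.~A. Chou, T.~Lookabaugh, and R.~M. Gray, ``Entropy-constrained vector quantization,'' \emph{IEEE Trans. Acoust., Speech, Signal Process.}, vol.~37, 1989.
\bibitem{dumbgen} L.~D\"umbgen, R.~Samworth, and D.~Schuhmacher, ``Approximation by log-concave distributions, with applications to regression,'' \emph{Ann. Statist.}, vol.~39, 2011.
\bibitem{aurenhammer} F.~Aurenhammer, ``Power diagrams: Properties, algorithms and applications,'' \emph{SIAM J. Comput.}, vol.~16, 1987.
\bibitem{li} C.~T. Li and A.~El~Gamal, ``Strong functional representation lemma and applications to coding theorems,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, 2018.
\bibitem{maddison} C.~J. Maddison, D.~Tarlow, and T.~Minka, ``A* sampling,'' in \emph{Advances in Neural Information Processing Systems}, 2014.
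\bibitem{gray} R.~M. Gray, ``Toeplitz and circulant matrices: A review,'' \emph{Found. Trends Commun. Inf. Theory}, vol.~2, 2006.
\bibitem{prekopa} A.~Pr\'ekopa, ``On logarithmic concave measures and functions,'' \emph{Acta Sci. Math. (Szeged)}, vol.~34, 1973.
\bibitem{yassaee} M.~H. Yassaee, M.~R. Aref, and A.~Gohari, ``A technique for deriving one-shot achievability results in network information theory,'' in \emph{Proc. IEEE ISIT}, 2013.
\bibitem{song} E.~C. Song, P.~Cuff, and H.~V. Poor, ``The likelihood encoder for lossy compression,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, 2016.
\end{thebibliography}

\end{document}
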